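\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\let\b\mathbf
\let\bs\boldsymbol
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\gs}{\theta_{\mathrm{gs}}}
\newcommand{\nom}{\nu_{\mathrm{nom}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Finite-Time Thrust Blow-Up in CBF-Governed Rocket Landing:\\ A Planar Example for Hard Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a safety governor can leave the tracking Lyapunov function of a vehicle intact and still make the closed-loop solution escape in finite time. We study the rocket landing controller of Santos, Reis, Oliveira and Silvestre on its ideal design model. In that controller, a quadratic program (QP) retimes the descent so as to satisfy an exponential control barrier function (ECBF) condition. For every tuning and every sufficiently large nominal deceleration $\alpha$, we construct planar initial states that lie far inside the glideslope cone and have arbitrarily small tracking errors, including a small nonzero integrator state. From one of them, initialized exactly as the design prescribes, every governor that satisfies the ECBF condition and never exceeds the nominal path input requests a thrust acceleration of at least $\exp(c\alpha^{1/4})$ within time $\alpha^{-1/2}$. If either requirement is dropped, $O(\alpha)$ suffices on that interval. Under the QP governor, the thrust and the climb rate become infinite in finite time, after infinitely many switches, for all states in a fixed ball of the planar state space except a set of measure at most $\exp(-c\sqrt\alpha)$. The QP stays feasible and the tracking errors stay small throughout. Both results also hold when the cone is replaced by an inclined plane.
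\end{abstract}

\section{Introduction}

A landing rocket has to converge to its descent path and keep clear of the terrain. Control barrier functions (CBFs) \cite{Ames2019,Nguyen2016} offer a modular way of adding the second requirement to a controller built for the first. When they filter the physical input, however, the nominal stability proof is lost. Reference governors \cite{Garone2017} avoid this loss by acting on the reference alone.

Santos, Reis, Oliveira and Silvestre \cite{Santos2026b} recently combined the two ideas. Their path following law, which builds on \cite{Santos2026a}, has a Lyapunov function $V$ that is nonincreasing for \emph{every} timing of the path. A quadratic program (QP) then selects the fourth derivative of the path parameter subject to an exponential CBF (ECBF) condition. Safety is proved when the requested thrust stays away from zero and the attitude error stays below the glideslope angle, and the latter follows from a small value of $V(0)$ \cite[Th.~2, Rem.~3]{Santos2026b}. Arrival at the landing site is proved under two more hypotheses: the governor state is bounded, and the governor switches finitely often. Since the governor cannot increase $V$, it is natural to expect that these two hypotheses can be removed, at least for small $V(0)$.

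Several failures of CBF filters are already known. Filters of the physical input can create stable equilibria \cite{Reis2021}, limit cycles and unbounded trajectories \cite{Mestres2025}. For linear plants with an affine constraint, these effects are analyzed in \cite{Mestres2026,Kiss2026}, where the closed loop is globally Lipschitz and cannot escape in finite time. Minimum-norm filters can be unbounded near states at which the input coefficient of the constraint vanishes \cite{Alyaseen2025}. Closest to our subject, Choi et al.\ \cite{Choi2025} show that the internal state can diverge while the constraint is respected, and give minimum phase conditions under which a suitable filter keeps it bounded.

The failure exhibited here is of a different kind. The filter acts only on the reference, its input coefficient stays away from zero, and the internal state, which consists of the tracking errors, stays small. Nevertheless, the solution ceases to exist. The curvature of the constraint plays no role. The cause is an interaction between a one-sided correction and the backstepping term that makes $V$ insensitive to timing. To our knowledge, no finite escape result of this type has been reported for a reference governor. For any fixed tuning and all sufficiently large nominal decelerations $\alpha$, we prove the following.
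\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item A lower bound for a whole class of governors (Theorem~\ref{thm:lower}). From a planar, exactly initialized state with small $V(0)$, every progression that satisfies the ECBF condition and never exceeds the nominal input requests a thrust acceleration of at least $\exp(c\alpha^{1/4})$. On the same time interval, either requirement alone can be met with $O(\alpha)$ (Proposition~\ref{prop:sharp}).
\item Finite escape under the QP governor (Theorem~\ref{thm:escape}). On a fixed ball of planar initial states with small $V(0)$, and outside an exponentially small set, the thrust tends to infinity in finite time and the governor switches infinitely often. Escaping states also occur within distance $\alpha^{-3}$ of an exactly initialized, nearly upright state.
\end{enumerate}
Thus no bound on $V(0)$ that depends only on the tuning implies either of the two hypotheses of \cite{Santos2026b}, or even global existence, for all initial states of the closed loop. The results concern the design model with unlimited actuators, and the threshold on $\alpha$ is not computed. They make no claim about the flights reported in \cite{Santos2026b}.

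\subsection{Notation}
The orthonormal basis $\b e_1,\b e_2,\b e_3$ has $\b e_3$ pointing down. We write $\b S(\b a)\b b=\b a\times\b b$ and $\bs\sigma(\b a,s)=s\b a/\sqrt{\|\b a\|^2+s^2}$. For a vector field $Y$ and a function $F$, $YF$ is the Lie derivative. The positive constants $c$ and $C$ may change from line to line, and $P\asymp Q$ means $cQ\le P\le CQ$. Their dependence on the data is specified in Section~\ref{sec:init}.

\section{Problem Formulation and Preliminaries}

\subsection{Vehicle model and path following law}
The model and the control law are those of \cite{Santos2026b}. The control point $\b p$, the unit longitudinal axis $\b r_3$, and the reduced angular velocity $\bs\Omega\perp\b r_3$ obey
\begin{equation}\label{eq:model}
\ddot{\b p}=g\b e_3+\overline{u_3}\,\b r_3,\qquad \dot{\b r}_3=\bs\Omega\times\b r_3,\qquad \dot{\bs\Omega}=\bs\Gamma .
\end{equation}
The inputs are $\overline{u_3}$ and the normalized torque $\bs\Gamma$. When $\overline{u_3}<0$, the engine thrust per unit mass is at least $|\overline{u_3}|$. The landing site is the origin, and the path is
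\begin{equation}\label{eq:path}
\b p_d=-y\,\b e_3,\qquad y=\tfrac12\alpha s^2,\qquad s=\gamma_f-\gamma .
\end{equation}
For $\gamma=t$, this is a descent of duration $\gamma_f$ with constant deceleration $\alpha$.

Let $\b e_p=\b p-\b p_d$, $\b e_v=\dot{\b e}_p$ and $\b e_c=k_1(\b e_p+\beta\b e_v)$. The integrator state $\b e_I$ and the vector $\bs\xi$, whose norm is the requested thrust acceleration, are given by
\begin{gather*}
\dot{\b e}_I=\b w:=\b e_v+\beta\bs\sigma(\b e_c,s_1),\qquad
\bs\zeta:=\bs\sigma(\b e_c,s_1)+k_I\bs\sigma(\b e_I,s_2)+k_2\bs\sigma(\b w,s_3),\\
\bs\xi:=a\,\b e_3+\bs\zeta,\qquad a:=g+\ddot y .
\end{gather*}
With $\b r_{3d}=\bs\xi/\|\bs\xi\|$, $\b e_r=\b r_{3d}\times\b r_3$ and $\b e_\Omega=\bs\Omega-\bs\Omega_c$, the control law is
\begin{equation}\label{eq:law}
\begin{aligned}
\overline{u_3}&=-\bs\xi\tr\b r_3,\qquad
\bs\Gamma=-\tfrac{k_\Omega}{h_\Omega}\b e_\Omega-\tfrac{h_r}{h_\Omega}\b e_r-\b S^2(\b r_3)\dot{\bs\Omega}_c,\\
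\bs\Omega_c&=-\tfrac{k_r}{h_r}\b e_r+\tfrac{\|\bs\xi\|}{h_r}\,\b r_3\times\b w-\b S^2(\b r_3)(\b r_{3d}\times\dot{\b r}_{3d}).
\end{aligned}
\end{equation}
As long as $\bs\xi\ne\b 0$, the function
\begin{gather*}
V=V_1+k_Is_2\Big(\sqrt{\|\b e_I\|^2+s_2^2}-s_2\Big)+h_r(1-\b r_{3d}\tr\b r_3)+\tfrac{h_\Omega}2\|\b e_\Omega\|^2,\\
V_1=\tfrac{s_1}{k_1}\Big(\sqrt{\|\b e_c\|^2+s_1^2}-s_1\Big)+\tfrac12\|\b e_v\|^2,
\end{gather*}
is nonincreasing for every $\mathcal C^4$ progression $\gamma(t)$ \cite[Rem.~3]{Santos2026b}. Let $\bs\gamma=(\gamma,\dot\gamma,\ddot\gamma,\gamma^{(3)})$. We call a state \emph{exactly initialized} if $\bs\gamma=(0,1,0,0)$ and the vertical components of $\b e_p$ and $\b e_v$ vanish, as prescribed in \cite{Santos2026b}.

\subsection{Terrain constraint and path governors}
The safe set is $\{B\ge0\}$, where
\begin{equation}\label{eq:B}
B=-\sin\gs\;\b e_3\tr\b p-\cos\gs\;\Theta(\b e_1\tr\b p,\b e_2\tr\b p),\qquad \gs\in(0,\pi/2).
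\end{equation}
The smoothed glideslope cone of \cite{Santos2026b} has $\Theta(p_1,p_2)=\sqrt{p_1^2+p_2^2+\epsilon^2}-\epsilon$. An inclined plane has $\Theta=p_1$.

The input of the governor is $\nu=\gamma^{(4)}$, with nominal value
\[
\nom=-k_{\gamma_1}(\dot\gamma-1)-k_{\gamma_2}\ddot\gamma-k_{\gamma_3}\gamma^{(3)} .
\]
Set $v_0=B$ and $v_i=\dot v_{i-1}-\lambda_iv_{i-1}$ for $i=1,\dots,4$. The ECBF condition is $v_4\ge0$. The poles are fixed at $t=0$ by the rule \cite[Alg.~1]{Santos2026b}
\begin{equation}\label{eq:poles}
\lambda_i=-\max\big\{-\bar a_i\,\dot v_{i-1}(0)/v_{i-1}(0),\ b_i\big\},
\end{equation}
in which $\dot v_3(0)$ is evaluated with $\nu=\nom$. The \emph{QP governor} applies the value of $\nu$ closest to $\nom$ for which $v_4\ge0$. It is \emph{active} when this value differs from $\nom$.

\begin{assump}\label{ass}
The gains $k_1,k_2,k_I,\beta,s_i,k_r,h_r,k_\Omega,h_\Omega,k_{\gamma_i},b_i>0$, the factors $\bar a_i>1$ and the angle $\gs$ are arbitrary and fixed. The function $\Theta$ is smooth, and its slope $q(p_1):=\partial_1\Theta(p_1,0)$ is positive for all small $p_1>0$. Gravity satisfies $0<g\le g_0\alpha$ for a fixed $g_0$.
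\end{assump}

Assumption~\ref{ass} is in force throughout. It covers both terrains above, and any fixed $g$ once $\alpha$ is large. In the region studied below, $v_4$ is decreasing in $\nu$, so the QP can only lower the nominal input. This motivates the following class.

\begin{definition}[One-sided progression]
A $\mathcal C^4$ progression is \emph{one-sided} if, along the resulting solution of \eqref{eq:model}--\eqref{eq:law},
\begin{equation}\label{eq:onesided}
\nu\le\nom\qquad\text{and}\qquad v_4\ge0 .
\end{equation}
\end{definition}

No feedback structure or causality is required. The class contains the progressions produced by any continuous filter that enforces $v_4\ge0$ by correcting $\nom$ in the direction that increases $v_4$, such as the smooth and inverse optimal filters of \cite{Cohen2023,Krstic2024}.

\subsection{Problem statement and solution strategy}

\begin{problem}[Cost of one-sided governing]\label{prob:cost}
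How much thrust must a one-sided progression request when $V(0)$ is small?
\end{problem}

\begin{problem}[Existence of the governed solution]\label{prob:exist}
Does a small $V(0)$ ensure that the solution under the QP governor exists until the end of the path?
\end{problem}

The following informal picture guides the proofs. The term $\|\bs\xi\|\,\b r_3\times\b w/h_r$ in \eqref{eq:law} creates a pitch oscillator whose frequency is proportional to the thrust. Its oscillation appears in $B^{(4)}$. A one-sided governor answers the unfavorable half of each cycle by raising the thrust, and cannot undo this in the other half. The oscillator then runs faster. Section~\ref{sec:lower} turns this into an answer to Problem~\ref{prob:cost}.

One such burst dies out, because it transfers its energy to the vertical velocity error. The integrator then pushes that error back until the oscillator is unstable again. The next burst could be postponed if the remaining oscillation were extremely small, as in delayed loss of stability \cite{Neishtadt1987}. Section~\ref{sec:escape} shows that long delays expand phase volume and are therefore rare, and that all other solutions have a finite lifetime. This answers Problem~\ref{prob:exist}.

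\section{One-Sided Path Governors}\label{sec:lower}

\subsection{Planar error dynamics}
Motions in the plane of $\b e_1$ and $\b e_3$, with $\bs\Omega$ parallel to $\b e_2$, are invariant for every progression. From now on we consider only these. Let $\varphi$ be the angle from $\b r_{3d}$ to $\b r_3$ about $\b e_2$, so that $\b e_r=\sin\varphi\,\b e_2$, and write $\b e_\Omega=\omega\b e_2$. The matrix $\b Q=\cos\varphi\,\b S(\b e_2)-\sin\varphi\,\b I$ satisfies $\b Q\bs\xi=\|\bs\xi\|\,\b e_2\times\b r_3$. Substituting \eqref{eq:law} into \eqref{eq:model} gives
\begin{equation}\label{eq:planar}
\begin{gathered}
\dot{\b e}_p=\b e_v,\qquad \dot{\b e}_I=\b w,\qquad h_\Omega\dot\omega=-k_\Omega\omega-h_r\sin\varphi,\\
\dot{\b e}_v=-\bs\zeta-\sin\varphi\,\b Q\bs\xi,\qquad
h_r\dot\varphi=h_r\omega-k_r\sin\varphi+\b w\tr\b Q\bs\xi .
\end{gathered}
\end{equation}
Put $\b x=(\b e_p,\b e_v,\b e_I,\varphi,\omega)\in\mathbb R^8$. Where $\bs\xi\ne\b0$, the vector $\b z=(\b x,\bs\gamma)\in\mathbb R^{12}$ gives coordinates on the planar closed loop. Distances and Lebesgue measure refer to these coordinates. Since $\bs\xi=a\b e_3+\bs\zeta$, system \eqref{eq:planar} has the form
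\begin{equation}\label{eq:XY}
\dot{\b x}=X(\b x)+a\,Y(\b x),
\end{equation}
with smooth fields $X,Y$ that do not depend on $\alpha$, $g$ or $\gamma_f$. The only nonzero components of $Y$ are
\begin{equation}\label{eq:Y}
Y_{\b e_v}=-\sin\varphi\;\b n,\qquad Y_\varphi=\b w\tr\b n/h_r,\qquad \b n:=\cos\varphi\,\b e_1-\sin\varphi\,\b e_3 .
\end{equation}

By \eqref{eq:B}, $B=y\sin\gs+b(\b e_p)$ for a smooth function $b$ with gradient $-q\cos\gs\,\b e_1-\sin\gs\,\b e_3$. Let $j:=\dot a$ and
\[
F(\b x):=\cos\varphi\,(\sin\gs\cos\varphi+q\cos\gs\sin\varphi).
\]
Differentiation along \eqref{eq:XY} yields
\begin{align}
\ddot B&=aF+G-g\sin\gs,\qquad \ddot b=a(F-\sin\gs)+G,\label{eq:B2}\\
B^{(3)}&=jF+a^2\,YF+a(XF+YG)+XG,\label{eq:B3}\\
B^{(4)}&=\ddot aF+j\,(3a\,YF+2XF+YG)+a^3\,Y^2F+G_2 .\label{eq:B4}
\end{align}
Here $G$ is a smooth function of $\b x$, and $G_2$ is a quadratic polynomial in $a$ with coefficients smooth in $\b x$. Finally, \eqref{eq:path} gives
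\begin{equation}\label{eq:ajets}
a=g+\alpha(\dot s^2+s\ddot s),\qquad j=\alpha(ss^{(3)}+3\dot s\ddot s),\qquad
\ddot a=\alpha(-s\nu+4\dot ss^{(3)}+3\ddot s^2).
\end{equation}
In particular, the coefficient of $\nu$ in $v_4$ is $-\alpha sF$.

\subsection{Initial conditions}\label{sec:init}
The function $V_1$ is strictly convex in $\b e_v$, with gradient $\b w$ and Hessian $\b H$ satisfying $\b I\preceq\b H\preceq(1+\beta^2k_1)\b I$. Let $\b v^\circ(\b e_p)$ be its minimizer, which is smooth in $\b e_p$, and define
\begin{gather*}
\b d=\b e_v-\b v^\circ(\b e_p),\qquad
\b f(\b e_p,\b e_I)=\big[\bs\zeta+D\b v^\circ(\b e_p)\,\b e_v\big]_{\b d=\b0},\\
E=V_1(\b e_p,\b e_v)-V_1(\b e_p,\b v^\circ)+h_r(1-\cos\varphi).
\end{gather*}
Then $\|\b w\|\asymp\|\b d\|$, $\b d\tr\b w\ge\|\b d\|^2$, and $E\asymp\|\b d\|^2+\varphi^2$ for $|\varphi|\le1$. The components of $\b w,\b d,\b f$ along $\b e_i$ are written $w_i,d_i,f_i$.

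Fix $\eta>0$. We choose a base point $\b x^*$ at which
\begin{equation}\label{eq:base}
\b e_p=x_0\b e_1,\qquad \b d=\b0,\qquad \varphi=\omega=0,\qquad \b f=f_*\b e_3,
\end{equation}
with small $x_0,f_*>0$. This is possible because $\b f$ is the sum of $k_I\bs\sigma(\b e_I,s_2)$ and a smooth function of $\b e_p$ that vanishes at zero. Moreover, $\b x^*\to\b0$ as $x_0,f_*\to0$, so we can require $V(\b x^*)<\eta$. By reflection symmetry, $\b e_v$ and $\b e_c$ are horizontal at $\b x^*$, and hence $\b H$ is diagonal there. Fix a closed ball $\mathcal U$ about $\b x^*$ on which
\begin{equation}\label{eq:U}
V<\eta,\qquad |\varphi|<\min\{1,\gs\},\qquad \|\b w\|\le1,\qquad F,\ \partial_\varphi F,\ f_3\ge c .
\end{equation}

Let $\b z^*=(\b x^*,(0,1,0,0))$. Let $\b z^\alpha$ be the same state with $\varphi=-\alpha^{-1/2}$ in place of $\varphi=0$. Both are exactly initialized. At $\b z^*$, the tilt and the pitch rate of the vehicle are $O(1/\alpha)$.

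The duration $\gamma_f\ge2$ is fixed in Lemma~\ref{lem:poles}. We then fix small numbers $\delta$, $T_0$, $r$, in that order, and finally take $\alpha$ large. Constants may depend on the data of Assumption~\ref{ass}, on $\mathcal U$ and on $\gamma_f$. They do not depend on $\delta,T_0,r,\alpha$, the time, the initial state or the progression. Let $\cN$ be the open ball of radius $r$ about $\b z^*$. Let $\cN_\alpha$ be the set of states in $\cN$ at which \eqref{eq:poles} returns $\lambda_i=-b_i$ for all $i$, with $v_0,\dots,v_3>0$.

\begin{lemma}\label{lem:poles}
If $\gamma_f$ is large enough, then, for all large $\alpha$, the set $\cN_\alpha$ contains $\b z^\alpha$, the ball of radius $\alpha^{-3}$ about $\b z^*$, and an open ball $\cN_0$ that does not depend on $\alpha$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:poles}. \end{proof}

With $\kappa_1=\b e_1\tr\b H(\b x^*)\b e_1$ and $\kappa_2=1/h_r$, the amplitude of the pitch oscillator is
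\[
\rho:=\big(\kappa_2w_1^2+\kappa_1\varphi^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:errors}
Let $a(t)>0$ be continuous and let $\|\b x(0)-\b x^*\|\le r$. For $t\le T_0$, the solution of \eqref{eq:XY} stays in $\mathcal U$ and satisfies
\begin{gather}
\|\b x(t)-\b x^*\|\le C\big(\|\b x(0)-\b x^*\|+t\big)\le\delta,\label{eq:conf}\\
\dot E=-f_3w_3+O(\rho+E),\qquad -C\le\dot d_3\le-c+a\varphi^2,\label{eq:energy}\\
|\dot w_1+\kappa_1a\varphi|+|\dot\varphi-\kappa_2aw_1|\le C\big(1+a\rho\,\|\b x-\b x^*\|\big).\label{eq:osc}
\end{gather}
\end{lemma}
\begin{proof}
On $\mathcal U$, \eqref{eq:planar} gives $\dot{\b d}=-\b f-\sin\varphi\,\b Q\bs\xi+O(\|\b d\|)$. As a function of $(\b e_p,\b d,\varphi)$, $E$ has gradient $\b w$ in $\b d$ and gradient $O(\|\b d\|^2)$ in $\b e_p$. The two terms of $\dot E$ that contain $\b Q\bs\xi$ cancel, which leaves
\[
\dot E=-\b f\tr\b w+h_r\omega\sin\varphi+O(E).
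\]
This gives the first part of \eqref{eq:energy}, and also $|\dot E|\le C\sqrt E$. The derivatives of $\b e_p$, $\b e_I$ and $\omega$ are bounded on $\mathcal U$. Hence \eqref{eq:conf} holds until the solution leaves $\mathcal U$, and for small $\delta,T_0,r$ it cannot leave before $T_0$.

Next, $\dot d_3=-f_3+a\sin^2\varphi+O(\delta)$, which gives the second part of \eqref{eq:energy}. Finally, $\dot{\b w}=-a\sin\varphi\,\b H\b n+O(1)$ and $h_r\dot\varphi=a(w_1\cos\varphi-w_3\sin\varphi)+O(1)$. Since $\b n-\b e_1$, $\b H-\b H(\b x^*)$ and $w_3$ are all $O(\|\b x-\b x^*\|)$, \eqref{eq:osc} follows.
\end{proof}

\subsection{A lower bound on the thrust}
The first inequality in \eqref{eq:onesided} makes the requested thrust nearly increasing and nearly convex. It is convenient to express this through
\[
A(t):=e^ta(t)\asymp a(t).
\]

\begin{lemma}\label{lem:mono}
Suppose that $\b z(0)\in\cN$ and $\nu\le\nom$. For $t\le T_0$, as long as the progression is defined,
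\begin{gather}
a\ge\alpha/2,\qquad \dot A\ge\max\{A/2,\,|j|\},\qquad \ddot a\ge-C\dot A,\qquad \ddot A\ge-C\dot A,\label{eq:mono}\\
s\ge\gamma_f/2,\qquad \dot s\ge-2,\qquad s^2+\dot s^2+|\ddot s|\le Ca/\alpha,\label{eq:sbounds}\\
\|\bs\xi\|=a+O(1),\qquad B\ge c\alpha,\qquad y+|\dot y|+|B|+|\dot B|+|\ddot B|\le Ca.\label{eq:Bbounds}
\end{gather}
In particular, $\dot A(t')\le C\dot A(t)$ whenever $t'\le t$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:mono}. \end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, fix $\eta>0$ and make the choices of Section~\ref{sec:init}. There is $c>0$ such that the following holds for all large $\alpha$. The planar state $\b z^\alpha$ is exactly initialized and has $V<\eta$, and every one-sided progression on $[0,\alpha^{-1/2}]$ that starts from it satisfies
\[
\|\bs\xi(\alpha^{-1/2})\|\ge\exp(c\,\alpha^{1/4}).
\]
\end{theorem}
\begin{proof}
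Let $R=\alpha^{-1/2}$. On $[0,R]$, \eqref{eq:conf} gives $\|\b x-\b x^*\|+\rho\le CR$. Introduce the fast time $\tau(t)=\int_0^ta$. By \eqref{eq:mono}, $1/a\le2R^2$ and $\tau(R)\ge1/(2R)$. In the time $\tau$, \eqref{eq:osc} is a harmonic oscillator of frequency $\varpi=\sqrt{\kappa_1\kappa_2}$ with forcing $O(R^2)$. Therefore
\[
\varphi=-R\cos\varpi\tau+O(R^2\tau).
\]
Also $F-\sin\gs=\chi\varphi+O(R^2)$, where $\chi=\partial_\varphi F(\b x^*)>0$. By \eqref{eq:B2}, there is a constant $c_0\in(0,1/2)$ such that
\begin{equation}\label{eq:bosc}
\ddot b=-\chi Ra\,(\cos\varpi\tau+\varepsilon(t)),\qquad |\varepsilon|\le1/64,\qquad\text{for }\tau\le c_0/R .
\end{equation}

Define $t_k$ by $\tau(t_k)=2\pi k/\varpi$, and let $n=\lceil KR^{-1/2}\rceil$ for a constant $K$ chosen below. We claim that
\begin{equation}\label{eq:double}
A(t_{k+2n})>2A(t_k)\qquad\text{whenever }2\pi(k+2n)/\varpi\le c_0/R .
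\end{equation}
Suppose not, and put $M=A(t_k)$. On $[t_k,t_{k+2n}]$ we then have $M/2\le a\le2M$ and $\int|j|\le\int\dot A\le M$.

Let $I=[t_k,t_{k+n}]$ and $\psi=1-\cos\varpi\tau$. Both $\psi$ and $\dot\psi$ vanish at the ends of $I$, and $\ddot\psi=\varpi^2a^2\cos\varpi\tau+\varpi j\sin\varpi\tau$. Two integrations by parts and \eqref{eq:bosc} give
\[
\int_I\psi\,b^{(4)}\dd t=\int_I\ddot\psi\,\ddot b\dd t
\le-2\pi n\varpi\chi R\Big(\frac{M^2}8-\frac{4M^2}{64}\Big)+CRM^2 .
\]
The ECBF condition and \eqref{eq:Bbounds} give $B^{(4)}\ge-\big(\sum_ib_i\big)B^{(3)}-Ca$. After one integration by parts,
\[
\int_I\psi B^{(4)}\dd t\ge-C\int_Ia^2\dd t\ge-CnM .
\]
Now $B^{(4)}-b^{(4)}=\ddot a\sin\gs$, and both $n$ and $RM\ge\sqrt\alpha/2$ tend to infinity with $\alpha$. Subtracting the two estimates therefore gives $\int_I\psi\,\ddot a\dd t\ge cnRM^2$.

On the other hand, $\ddot a+C\dot A\ge0$, $0\le\psi\le2$, and $j(t_k)\ge-M$ because $\dot A\ge0$. Hence
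\[
\int_I\psi\,\ddot a\dd t\le2\int_I(\ddot a+C\dot A)\dd t\le2j(t_{k+n})+CM .
\]
It follows that $\dot A(t_{k+n})\ge cnRM^2$. By Lemma~\ref{lem:mono}, a bound of this form persists on $[t_{k+n},t_{k+2n}]$, an interval of length at least $cn/M$. So $A$ increases there by at least $cn^2RM\ge cK^2M$, with $c$ independent of $K$. For large $K$ this exceeds $M$, a contradiction. This proves \eqref{eq:double}.

The range $\tau\le c_0/R$ contains at least $cR^{-1/2}=c\alpha^{1/4}$ consecutive blocks of $2n$ periods. The increasing function $A$ doubles on each of them, and $\|\bs\xi\|=a+O(1)$.
\end{proof}

Both inequalities in \eqref{eq:onesided} are needed for this growth.

\begin{prop}\label{prop:sharp}
There is $T_1>0$, independent of $\alpha$, with the following property. From $\b z^\alpha$, or from any state within $\alpha^{-3}$ of $\b z^*$, each of the two laws $\nu=\nom$ and $v_4=0$ produces a solution on $[0,T_1]$ with $B\ge c\alpha$ and $\|\bs\xi\|\le C\alpha$.
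\end{prop}
\begin{proof}
Under $\nu=\nom$, the vector $\bs\gamma$ solves a linear equation that does not involve $\alpha$. Thus $a=O(\alpha)$ by \eqref{eq:ajets}, and Lemma~\ref{lem:mono} applies.

Under $v_4=0$, $B$ solves a fixed linear equation of order four, whose initial data are $O(\alpha)$ by Appendix~\ref{app:poles}. The quantities $B$ and $\ddot B+g\sin\gs$ are $\asymp\alpha$ at $t=0$, so they remain so on a fixed interval. Lemma~\ref{lem:errors} and \eqref{eq:B2} give $y\asymp\alpha$ and $a\asymp\alpha$ there. Equation \eqref{eq:B3} bounds $j$, so the solution exists on the whole interval.
\end{proof}

\section{Application to the ECBF-QP Path Governor}\label{sec:escape}

Consider now the QP governor with poles $-b_i$. In the region $s>0$, we replace $\bs\gamma$ by the coordinates $(y,\dot y,a,j)$. This change is triangular, with determinant $(\alpha s)^4$. The closed loop consists of \eqref{eq:XY} and
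\begin{equation}\label{eq:closed}
\ddot y=a-g,\qquad \dot a=j,\qquad \frac{\mathrm dj}{\mathrm dt}=\max\{N,U\},
\end{equation}
where $N$ and $U$ are the values of $\ddot a$ for which $\nu=\nom$ and $v_4=0$, respectively. Both are smooth, so the closed loop is locally Lipschitz on the open set where $F>0$, $y>0$ and $a>\sup\|\bs\zeta\|$.

For $\b z(0)\in\cN_\alpha$, let $T_*$ be the maximal existence time in this set. All estimates in this section are for $t<\min\{T_*,T_0\}$. The progression is one-sided, so Lemmas~\ref{lem:errors} and~\ref{lem:mono} apply.

\subsection{Pitch activity and continuation}
The first step shows that the oscillator can be active only while the thrust grows.

\begin{lemma}\label{lem:activity}
For $t_1\le t_2$,
\begin{equation}\label{eq:activity}
\int_{t_1}^{t_2}a\rho\dd t\le C\Big(1+\log\frac{A(t_2)}{A(t_1)}\Big),\qquad
\int_{t_1}^{t_2}\rho\dd t\le\frac C{A(t_1)} .
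\end{equation}
\end{lemma}
\begin{proof}
Since $v_3(0)>0$ and $\dot v_3+b_4v_3\ge0$, we have $v_3\ge0$. By \eqref{eq:Bbounds}, $B^{(3)}\ge-Ca$. The function $F$ depends only on $\varphi$ and $\b e_p$, so differentiating \eqref{eq:B2} gives $B^{(3)}=jF+a\,\partial_\varphi F\,\dot\varphi+O(a)$. With \eqref{eq:U} and \eqref{eq:mono}, this yields $\dot\varphi\ge-C\dot A/A$. Hence
\begin{equation}\label{eq:TV}
|\dot\varphi|\le\dot\varphi+C\dot A/A .
\end{equation}
The function $W=w_1\varphi/\rho$, extended by zero at $\rho=0$, is Lipschitz in $(w_1,\varphi)$. Where $\rho>0$, two uses of \eqref{eq:osc} give
\[
\dot W=\frac{2\kappa_2aw_1^2}\rho-a\rho+O(1+\delta a\rho)\le C|\dot\varphi|-a\rho+C(1+\delta a\rho).
\]
Where $\rho=0$, $\dot W=0$ almost everywhere. For small $\delta$ we obtain $a\rho/2\le-\dot W+C|\dot\varphi|+C$ almost everywhere. Integration and \eqref{eq:TV} prove the first bound, since $W$ and $\varphi$ are bounded.

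For the second bound, split $[t_1,t_2]$ at the times when $A=2^kA(t_1)$. By the first bound, the $k$-th piece contributes at most $C2^{-k}/A(t_1)$.
\end{proof}

Both $N$ and $U$ are affine in $j$. To compute $N$, we eliminate $s^{(3)}$ from \eqref{eq:ajets} and use \eqref{eq:sbounds}. To compute $U$, we use \eqref{eq:B3}, \eqref{eq:B4} and $YF=O(\rho)$. Along the solutions, this gives
\begin{equation}\label{eq:NU}
N=\Big(\frac{4\dot s}s-k_{\gamma_3}\Big)j+O(a^2),\qquad U=O(1+a\rho)\,j+O(a^3),
\end{equation}
where the terms written with $O$ do not depend on $j$.

\begin{lemma}\label{lem:cont}
One has $|j|\le A^C$. If $T_*\le T_0$, then $a\to\infty$ and $\dot y\to\infty$ as $t\to T_*$, and the governor switches infinitely often before $T_*$.
\end{lemma}
\begin{proof}
Let $m=1+a\rho+|\dot s|/s$ and $j^+=\max\{j,0\}$. By \eqref{eq:NU},
\[
\frac{\mathrm dj^+}{\mathrm dt}\le Cmj^++Ca^3\quad\text{almost everywhere.}
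\]
Since $|\dot s|\le\dot s+4$, \eqref{eq:sbounds} and \eqref{eq:activity} give $\int_0^tm\le C\log A(t)$. Gr\"onwall's inequality and $j(0)=O(\alpha)$ give $j^+\le A^C$. Also $j\ge-a$, because $\dot A\ge0$.

Suppose that $T_*\le T_0$. If the increasing function $A$ were bounded, the solution would stay in a compact subset of the domain and could be continued. So $a\to\infty$. Since $m\le Ca$, the derivative of $j^++a^2$ is at most $Ca(j^++a^2)$. This function is unbounded, so $\int_0^{T_*}a=\infty$ and $\dot y\to\infty$.

If the governor were inactive on some interval $(t_1,T_*)$, then $\bs\gamma$ would solve a linear equation there, and $a$ would be bounded. If it were active on such an interval, then $B$ would solve the linear equation $v_4=0$, and $a$ would be bounded by \eqref{eq:B2}. Both are impossible.
\end{proof}

\subsection{Long delays are rare}
The oscillator gains amplitude when $w_3<0$. The accumulated gain is measured by
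\[
\Lambda(t):=-\int_0^ta\,w_3\dd t' .
\]
We bound $\Lambda$ for most initial states by a volume argument. The use of the divergence to discard a small set of trajectories is in the spirit of Rantzer's dual Lyapunov theorem \cite{Rantzer2001}.

\begin{lemma}\label{lem:volume}
Outside a subset of $\cN_\alpha$ of measure at most $\exp(-c\sqrt\alpha)$,
\begin{equation}\label{eq:good}
\Lambda(t)\le\sqrt{A(t)}\qquad\text{for all }t<\min\{T_*,T_0\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the flow of a locally Lipschitz field whose divergence is almost everywhere at least a continuous function $\mathcal D$. For every measurable set $\mathcal K$ in the domain of $\Phi_t$,
\begin{equation}\label{eq:liouville}
\int_{\mathcal K}\exp\Big(\int_0^t\mathcal D\circ\Phi_{t'}\dd t'\Big)\le\operatorname{vol}\Phi_t(\mathcal K).
\end{equation}
For smooth fields this follows from Liouville's formula. In general, take $\mathcal K$ compact and mollify the field. The mollified divergence is at least $\mathcal D-o(1)$, and the mollified flow maps $\mathcal K$ into an $o(1)$-neighborhood of $\Phi_t(\mathcal K)$. Passing to the limit and using inner regularity gives \eqref{eq:liouville}.

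We work in the coordinates $(\b x,y,\dot y,a,j)$. Since $(\alpha s)^4\ge1$, a volume bound in these coordinates implies the same bound in $\b z$. By \eqref{eq:XY} and \eqref{eq:closed}, we may take
\[
\mathcal D=\operatorname{div}X+a\operatorname{div}Y+\min\{\partial_jN,\partial_jU\}.
\]
By \eqref{eq:Y}, $h_r\operatorname{div}Y=-w_3\cos\varphi-w_1\sin\varphi=-w_3+O(\rho)$. By \eqref{eq:NU} and $\dot s\ge-2$, the minimum is at least $-C(1+a\rho)$. Lemma~\ref{lem:activity} now gives, along every solution from $\cN_\alpha$,
\begin{equation}\label{eq:jac}
\int_0^t\mathcal D\dd t'\ge\Lambda(t)/h_r-C\log A(t).
\end{equation}

For $M=2^k\ge\alpha/2$ and $t<T_0$, let $\mathcal K_{t,M}$ be the set of initial states in $\cN_\alpha$ with $t<T_*$, $A(t)\le M$ and $\Lambda(t)\ge\sqrt M/2$. By \eqref{eq:conf}, \eqref{eq:Bbounds} and Lemma~\ref{lem:cont}, its image under $\Phi_t$ lies in a box of volume at most $M^C$. Thus \eqref{eq:liouville} and \eqref{eq:jac} give
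\[
\operatorname{vol}\mathcal K_{t,M}\le M^C\exp\big(-\sqrt M/(2h_r)\big).
\]

Suppose that \eqref{eq:good} fails at a time $t_1$, and choose $M=2^k$ with $M/2<A(t_1)\le M$. Then $\Lambda(t_1)>\sqrt{M/2}$, while $\Lambda(0)=0$ and $|\dot\Lambda|\le M$ on $[0,t_1]$. The initial state therefore belongs to $\mathcal K_{t,M}$ for all $t$ in an interval of length $1/(5\sqrt M)$. By Fubini's theorem, the set of such states has measure at most
\[
\sum_{M=2^k\ge\alpha/2}5\sqrt M\;T_0\,M^C\exp\big(-\sqrt M/(2h_r)\big)\le\exp(-c\sqrt\alpha).\qedhere
\]
\end{proof}

\subsection{Finite escape}

\begin{lemma}\label{lem:cascade}
If a solution from $\cN_\alpha$ satisfies \eqref{eq:good}, then every $T<\min\{T_*,T_0\}$ satisfies
\[
T\le C\big(\|\b z(0)-\b z^*\|+\alpha^{-1/4}\big).
\]
\end{lemma}
\begin{proof}
We construct a positive envelope $P$ of the energy $E$, and show that it obeys an inequality that forces extinction in finite time.

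\emph{The envelope.} Let $\cE=e^{-t}E/f_3\asymp E$. The time derivative of $f_3(\b e_p,\b e_I)$ is bounded, so \eqref{eq:energy} gives
\begin{equation}\label{eq:cE}
\dot\cE=-e^{-t}w_3+O(\rho+\cE).
\end{equation}
Integrate the derivative of $A\cE$, and use \eqref{eq:good} and \eqref{eq:activity}. Since $C(1+\log A)\le\sqrt A$ for large $\alpha$, there is a constant $C_0$ such that
\[
A\cE\le A(0)\cE(0)+2\sqrt A+\int_0^t(\dot A+C_0A)\cE\dd t' .
\]
Define $P$ by
\[
AP=A(0)\cE(0)+8\sqrt A+\int_0^t(\dot A+C_0A)\cE\dd t' .
\]
Then $P-\cE\ge6/\sqrt A$, and therefore
\begin{equation}\label{eq:P}
\dot P=-\frac{\dot A}A\Big(P-\cE-\frac4{\sqrt A}\Big)+C_0\cE\le-\frac{\dot A}{3A}(P-\cE)+C_0P .
\end{equation}

Fix $t_0\in[0,T]$ and put $L=\sqrt{P(t_0)}$. By \eqref{eq:P}, $L\le C$, and $P\le CL^2$ on $[t_0,T]$. Hence $\|\b d\|+\|\b w\|+|\varphi|\le CL$ there. Using \eqref{eq:P} again, together with $|\dot P|\le2C_0P-\dot P$, \eqref{eq:activity} and $1/A(t_0)\le L^4$, we get
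\begin{equation}\label{eq:budgets}
\int_{t_0}^T\frac{\dot A}A(P-\cE)\le CL^2,\qquad \int_{t_0}^T|\dot P|\le CL^2,\qquad \int_{t_0}^T(\rho+\cE)\le CL^2 .
\end{equation}

\emph{Growth of the thrust.} Let $[t-KL,t]\subset[t_0,T]$, with $K$ a constant. Integrating $\dot d_3\le-c+a\varphi^2$ over this interval, and using $\varphi^2\le CL\rho$ and \eqref{eq:activity}, gives
\[
cKL\le CL+CL\Big(1+\log\frac{A(t)}{A(t-KL)}\Big).
\]
Fix $K$ so large that this forces $A(t)\ge2A(t-KL)$. By Lemma~\ref{lem:mono}, $A(t)/2\le\int_{t-KL}^t\dot A\le CKL\,\dot A(t)$. Thus $\dot A/A\ge c/L$ on $[t_0+KL,T]$. We apply the first bound of \eqref{eq:budgets} on that interval, if it is nonempty, and the bound $P\le CL^2$ on the rest of $[t_0,T]$. The result is
\begin{equation}\label{eq:gap}
\int_{t_0}^T(P-\cE)\dd t\le CL^3 .
\end{equation}

\emph{Decay of the energy.} We have $d_3w_3=\b d\tr\b w-d_1w_1\ge c\,\cE-CL\rho$. With $\dot d_3\ge-C$, $P\ge\cE$ and \eqref{eq:cE}, this gives
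\[
\frac{\mathrm d}{\mathrm dt}\big[d_3(P-\cE)\big]\ge c\,\cE-C(P-\cE)-CL\big(|\dot P|+\rho+\cE\big).
\]
The quantity in square brackets is $O(L^3)$. Integration, \eqref{eq:budgets} and \eqref{eq:gap} give $\int_{t_0}^T\cE\le CL^3$. Adding \eqref{eq:gap}, we conclude that
\[
\int_{t_0}^TP\dd t\le C\,P(t_0)^{3/2}\qquad\text{for every }t_0\in[0,T].
\]

\emph{Extinction.} The function $Z(t)=\int_t^TP$ is positive for $t<T$ and satisfies $\dot Z=-P\le-cZ^{2/3}$. So $Z^{1/3}$ decreases at a rate of at least $c$, and
\[
T\le CZ(0)^{1/3}\le C\sqrt{P(0)} .
\]
Finally, $P(0)=\cE(0)+8/\sqrt{A(0)}\le C\big(\|\b z(0)-\b z^*\|^2+\alpha^{-1/2}\big)$.
\end{proof}

\begin{theorem}\label{thm:escape}
Under Assumption~\ref{ass}, consider the planar closed loop \eqref{eq:model}--\eqref{eq:law} with the QP governor and the pole rule \eqref{eq:poles}. Fix $\eta>0$ and make the choices of Section~\ref{sec:init}. For all large $\alpha$, the set $\cN_\alpha\subset\mathbb R^{12}$ contains a ball $\cN_0$ independent of $\alpha$, as well as the ball of radius $\alpha^{-3}$ about the exactly initialized state $\b z^*$. For every $\b z(0)\in\cN_\alpha$ outside a set of measure at most $\exp(-c\sqrt\alpha)$:
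\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item the solution has a finite escape time $T_*\le C\big(\|\b z(0)-\b z^*\|+\alpha^{-1/4}\big)$;
\item as $t\to T_*$, the thrust and the climb rate tend to infinity, and the governor switches infinitely often;
\item on $[0,T_*)$, one has $V<\eta$, $\b r_3\tr\b r_{3d}>\cos\gs$, $\|\bs\xi\|\ge\alpha/4$, $B\ge c\alpha$ and $\gamma\le\gamma_f/2$, and the coefficient of $\nu$ in the ECBF condition is at most $-c\alpha$.
\end{enumerate}
In each of the two balls, the fraction of initial states with these properties tends to one as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
The inclusions are Lemma~\ref{lem:poles}. Discard the exceptional set of Lemma~\ref{lem:volume}. For small $r$ and large $\alpha$, the bound of Lemma~\ref{lem:cascade} is smaller than $T_0$, which proves (i). Lemma~\ref{lem:cont} gives (ii), because $-\overline{u_3}=\|\bs\xi\|\cos\varphi$ and the climb rate is $\dot y+O(1)$. Statement (iii) follows from \eqref{eq:U} and Lemmas~\ref{lem:errors} and~\ref{lem:mono}, since the coefficient of $\nu$ is $-\alpha sF$. Both balls have measure at least $c\alpha^{-36}$, which gives the last claim.
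\end{proof}

\begin{remark}[Consequences for the landing guarantee]
For $\eta\le h_r(1-\cos\gs)$, these initial states pass the test of \cite[Rem.~3]{Santos2026b}. By (iii), the thrust and attitude hypotheses of \cite[Th.~2]{Santos2026b} hold for the whole life of the solution. The safety conclusion of that theorem remains true on $[0,T_*)$, but it cannot be extended to the end of the landing. The boundedness and finite switching hypotheses of its part (iii) both fail.
\end{remark}

\begin{remark}[Moderate decelerations]
For the cone, the closed loop keeps its form if all lengths, including $g$, $\alpha$, $\epsilon$ and the $s_i$, are multiplied by $\lambda>0$, while $h_r,k_r,h_\Omega,k_\Omega$ are multiplied by $\lambda^2$. Given any $g_1,\alpha_1>0$, apply Theorem~\ref{thm:escape} with $g=(g_1/\alpha_1)\alpha$ and take $\lambda=\alpha_1/\alpha$. Thus, for any gravity and any nominal deceleration, some admissible tuning and entry altitude give finite escape.
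\end{remark}

\begin{remark}[Scope]
The measure in Theorem~\ref{thm:escape} is that of the planar state space. In three dimensions, continuous dependence gives, for each bound, an open set of states from which the thrust exceeds that bound before $T_0$. We do not prove escape on a set of positive measure there. The exactly initialized states have measure zero, so Theorem~\ref{thm:escape} does not decide whether one of them escapes. For those states, the result proved is Theorem~\ref{thm:lower}. Both theorems use the small nonzero integrator state determined by \eqref{eq:base}.
\end{remark}

\section{Conclusions}

This paper examined how much a timing-independent Lyapunov function can guarantee for a CBF-governed landing. On the ideal model, for every tuning and sufficiently hard planar entries, it guarantees neither moderate thrust nor the existence of the solution. From an exactly initialized state, all one-sided governors need a thrust that is superpolynomial in the nominal deceleration. The QP governor escapes in finite time from most states of a fixed ball, with small tracking errors and far from the terrain.

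A guarantee that is uniform over entries therefore cannot come from another fixed choice of gains, and smoothing the filter does not remove the lower bound. It requires a structural change, such as a governor that may also exceed the nominal input, a different barrier condition, or a different attitude law. It remains open whether finite escape occurs from exactly initialized states, and how large the threshold on $\alpha$ is for tunings used in practice.

\appendix

\section{Proof of Lemma~\ref{lem:poles}}\label{app:poles}

All quantities are evaluated at $t=0$ with $\nu=\nom$. In this appendix, constants do not depend on $\gamma_f$ unless stated. It suffices to show that, at the states in question and for large $\alpha$,
\begin{equation}\label{eq:jets}
B\ge c\alpha\gamma_f^2,\qquad B^{(k)}\ge-C\alpha\gamma_f\quad(k=1,\dots,4).
\end{equation}
Indeed, suppose that the first $i-1$ poles equal their floor values. Then $v_{i-1}$ is a combination of $B,\dots,B^{(i-1)}$ with fixed positive coefficients. For large $\gamma_f$, \eqref{eq:jets} gives $v_{i-1}\ge c\alpha\gamma_f^2$ and $\dot v_{i-1}\ge-C\alpha\gamma_f$. The first entry of the maximum in \eqref{eq:poles} is then at most $C/\gamma_f<b_i$, and the induction continues.

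Take $r\gamma_f$ small. On $\cN$, \eqref{eq:path} and \eqref{eq:ajets} give $y\asymp\alpha\gamma_f^2$, $\dot y=O(\alpha\gamma_f)$, $a\asymp\alpha$ and $j,\ddot a=O(\alpha)$. This proves \eqref{eq:jets} for $B$, $\dot B$ and $\ddot B$. By \eqref{eq:B3} and \eqref{eq:B4},
\begin{equation}\label{eq:lead}
B^{(3)}=a^2\,YF+O(\alpha),\qquad B^{(4)}=a^3\,Y^2F+O(\alpha^2).
\end{equation}

\emph{The state $\b z^\alpha$.} Wherever $\b w=\b0$, \eqref{eq:Y} gives
\begin{equation}\label{eq:Y2F}
YF=0,\qquad Y^2F=-\frac{\partial_\varphi F}{h_r}\,\sin\varphi\;\b n\tr\b H\b n .
\end{equation}
At $\b z^\alpha$ we thus have $B^{(3)}=O(\alpha)$ and $B^{(4)}\ge c\alpha^{5/2}-C\alpha^2>0$.

\emph{The ball $\cN_0$.} Start from $\b z^*$, make $\varphi$ slightly negative, and follow the flow of $Y$ for a short time. By \eqref{eq:Y2F}, this leads to a point of $\cN$ at which $YF>0$ and $Y^2F>0$. Let $\cN_0\subset\cN$ be a ball about that point on whose closure both functions are positive. By \eqref{eq:lead}, $B^{(3)}$ and $B^{(4)}$ are positive on $\cN_0$ for large $\alpha$.

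\emph{The ball about $\b z^*$.} At $\b z^*$ we have $j=\ddot a=0$ and $Y=\b0$, so $\dot{\b x}=X$. Moreover, $\dot\varphi=0$, and $\dot{\b w}=-f_*\b H\b e_3$ is vertical because $\b H$ is diagonal. By \eqref{eq:Y}, the time derivative of $Y(\b x)$ vanishes. Differentiating \eqref{eq:XY} then gives $\ddot{\b x}=O(1)$ and $\b x^{(3)}=O(\alpha)$. Since $\dot b$ is a smooth function of $\b x$, it follows that $B^{(3)}$ and $B^{(4)}$ are $O(\alpha)$ at $\b z^*$.

These two quantities are polynomials of degree at most three in $(\alpha,g)$, with coefficients smooth in $\b z$. On the ball of radius $\alpha^{-3}$ they therefore change by at most a constant depending on $\gamma_f$, which is less than $\alpha$ for large $\alpha$. So they are $O(\alpha)$ on the whole ball. \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Let $u=1-\dot\gamma$, so that $\dot s=u-1$. Then
\[
u^{(3)}+k_{\gamma_3}\ddot u+k_{\gamma_2}\dot u+k_{\gamma_1}u=\nom-\nu\ge0,
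\]
with initial data $O(r)$. Put $\Psi(t)=\int_0^t(\nom-\nu)$, which is nondecreasing. For small $T_0$, the impulse response $\kappa$ of this equation satisfies $0\le\kappa,\dot\kappa\le2T_0$ and $1/2\le\ddot\kappa\le2$ on $[0,T_0]$. Variation of constants gives
\[
-Cr\le u,\ \dot u\le Cr+2T_0\Psi,\qquad \Psi/2-Cr\le\ddot u\le2\Psi+Cr .
\]
Hence $\dot s\ge-2$ and $1\le\gamma_f/2\le s\le C(1+\Psi)$. By \eqref{eq:ajets}, for small $T_0$ and $r$,
\[
\frac j\alpha=s\ddot u+3(u-1)\dot u\ge\frac{s\Psi}2-Cr(1+\Psi)-CT_0\Psi\ge\frac{s\Psi}4-\frac18 .
\]
Since $a(0)\ge3\alpha/4$, it follows that $a\ge\alpha/2$. Using $s\le C(1+s\Psi)$, we obtain
\begin{equation}\label{eq:jlow}
j+\frac a2\ge\alpha\Big(\frac{s\Psi}4+\frac18\Big)\ge c\,\alpha s(1+\Psi).
\end{equation}
Thus $\dot A=e^t(j+a)\ge\max\{A/2,|j|\}$.

Next, $u^{(3)}\ge-C(1+\Psi)$ and $(u-1)\ddot u\ge-C(1+\Psi)$. By \eqref{eq:ajets} and \eqref{eq:jlow},
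\[
\ddot a=\alpha\big(su^{(3)}+4(u-1)\ddot u+3\dot u^2\big)\ge-C\alpha s(1+\Psi)\ge-C\dot A .
\]
As $2j+a\ge0$, also $\ddot A=e^t(\ddot a+2j+a)\ge-C\dot A$. This proves \eqref{eq:mono}, and shows that $e^{Ct}\dot A$ is nondecreasing.

Finally, $y(0)$, $\dot y(0)$ and $g$ are $O(\alpha)$, $\ddot y=a-g$, and $A$ is increasing. Hence $y+|\dot y|\le Ca$ and $s^2\le Ca/\alpha$. From $\dot s^2+s\ddot s\le a/\alpha$, $\ddot s\ge-1$ and $s\ge1$, we get the remaining bounds in \eqref{eq:sbounds}. Since $\bs\zeta$ is bounded, $\|\bs\xi\|=a+O(1)$. In particular $\bs\xi\ne\b0$, so \eqref{eq:XY} and Lemma~\ref{lem:errors} apply. The bounds on $B$ in \eqref{eq:Bbounds} then follow from $B=y\sin\gs+b(\b e_p)$, $y\ge\alpha/2$ and \eqref{eq:B2}. \qed

\end{document}
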